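# HÖLDER'S INEQUALITY AND THE UNIQUENESS OF EFFICIENT I.I.D. IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the importance sampling estimation of the probability that an average of $n$ i.i.d. random variables crosses a threshold. A simulation distribution is *efficient* if the number of runs needed for a fixed relative precision is subexponential in $n$. Sadowsky and Bucklew (1989) showed that exactly one i.i.d. simulation distribution is efficient, namely an exponential twist of the true one. They assume nondegenerate summands whose moment generating function is finite near zero, and a threshold at or beyond the mean and interior to the domain of the rate function.

We give a short, complete proof under the same assumptions. Uniqueness follows from one application of Hölder's inequality at fixed $n$. This step uses no limit theorem and applies to every sequence of events of positive probability. Efficiency of the twist follows from a classical central limit estimate, which we prove in full. No large deviations theorem is assumed.

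## 1. INTRODUCTION

Importance sampling estimates a small probability $P_n$ by drawing from a substitute distribution and correcting each observation with a likelihood ratio. Its cost is the number $L_n$ of runs needed to reach a given relative precision. When $P_n$ is exponentially small, one looks for a substitute that is easy to sample and keeps $L_n$ subexponential.

Siegmund (1976), studying sequential tests, found the asymptotically best choice within an exponential family. For threshold crossings of i.i.d. sums, Sadowsky and Bucklew (1989, Theorem 3) admitted all i.i.d. simulation distributions and showed that only the optimal exponential twist is efficient. Their argument combines Cramér's theorem, a second large deviations theorem for the estimator's second moment, a convex duality step, and the equality case of Jensen's inequality. The first three are stated there without full proof. Extensions appear in Bucklew, Ney and Sadowsky (1990) and Sadowsky (1996). Guyader and Touchette (2020) characterize efficiency through a joint large deviations principle, and Balsubramani (2026, Proposition 6.1) bounds the relative second moment from below on finite alphabets in terms of types.

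The shortest earlier route we know is the relative entropy argument used for level crossings by Asmussen and Rubinstein (1995); see also Asmussen and Glynn (2007, Chapter VI). In the present setting, one rewrites a competitor's second moment under the twisted law and confines the sum to a window at the threshold. One then controls the competitor's log-likelihood ratio on that window, invokes the strict positivity of relative entropy, and compares the result with the exponential bound on $P_n$.

These arguments all estimate how a competitor behaves on the rare event. We avoid that task by comparing two simulation distributions with each other. *The product of their relative second moments is at least the inverse square of their Hellinger affinity, whatever the event.* The affinity of two different i.i.d. laws decays exponentially, so they cannot both be efficient. This one inequality replaces the second large deviations theorem, the duality and the Jensen step of the original proof. It likewise replaces all the steps of the entropy argument.

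The ingredients are old. The product rule for the affinity was used by Kakutani (1948), and the inequality can also be deduced from known relations among Rényi divergences (van Erven and Harremoës 2014). Our contribution is its use as the entire uniqueness proof, which we have not seen elsewhere. The efficiency of the twist is proved by the classical change of measure (compare Bahadur and Ranga Rao 1960) and a standard truncation (Dembo and Zeitouni 1998, Section 2.2). We claim no novelty for that half.

Section 2 proves uniqueness, and Sections 3.1–3.3 complete the theorem. The example and generalizations that follow are not needed for the proof.

## 2. COMPARING TWO SIMULATION DENSITIES

Densities are taken with respect to a $\sigma$-finite measure and are identified when they agree almost everywhere. This loses no generality, since any finite collection of distributions has a common dominating measure. We put $0/0=0$.

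Let $f_n$ be the joint density of $(X_1,\dots,X_n)$, let $E_n$ be an event, and write

$$h=1_{E_n}f_n,\qquad P_n=\int h>0 .$$

A simulation density $u$ is *admissible* if $u>0$ wherever $h>0$. One run draws a point from $u$ and returns the value of $h/u$ there. The output has mean $P_n$ and relative second moment

$$R_n(u)=\frac1{P_n^2}\int\frac{h^2}{u}\ \in[1,\infty]. \tag{1}$$

The average of $L$ independent runs has relative variance $(R_n-1)/L$. Fix $\varepsilon>0$, and let $L_n$ be the least positive integer $L$ for which this is at most $\varepsilon^2$, with $L_n=\infty$ if $R_n=\infty$. Then

$$(1+\varepsilon^2)^{-1}R_n\le L_n\le(1+\varepsilon^{-2})R_n. \tag{2}$$

**Definition:** A sequence of admissible simulation densities is *asymptotically efficient* if $n^{-1}\log L_n\to0$, or equivalently if $n^{-1}\log R_n\to0$.

Now take two admissible densities $u$ and $v$. Hölder's inequality with exponents $2,4,4$ gives

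$$P_n=\int (uv)^{1/4}\Big(\frac{h^2}{u}\Big)^{1/4}\Big(\frac{h^2}{v}\Big)^{1/4}
\le\Big(\int\sqrt{uv}\Big)^{1/2}\Big(\int\frac{h^2}{u}\Big)^{1/4}\Big(\int\frac{h^2}{v}\Big)^{1/4}.$$

All three factors on the right are positive. Dividing by $P_n$ and taking fourth powers, we get

$$R_n(u)\,R_n(v)\ge\Big(\int\sqrt{uv}\Big)^{-2}. \tag{3}$$

Suppose that $u=\prod_{k=1}^n q(x_k)$ and $v=\prod_{k=1}^n r(x_k)$, and write $R_n(q)$ and $R_n(r)$ for their relative second moments. The integral in (3) is then $\rho(q,r)^n$, where

$$\rho(q,r)=\int\sqrt{qr}=1-\frac12\int(\sqrt q-\sqrt r)^2$$

is the *Hellinger affinity*. It is less than $1$ unless $q=r$. A product of two subexponential sequences cannot grow exponentially, so we have proved the following.

**Theorem 1:** *Let $f_n$ and $E_n$ be arbitrary, with $P_n>0$. If the i.i.d. simulation densities with marginals $q$ and $r$ are admissible for every $n$, then*

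$$R_n(q)\,R_n(r)\ge\rho(q,r)^{-2n}\qquad\text{for every } n. \tag{4}$$

*In particular, at most one marginal density, fixed independently of $n$, is asymptotically efficient.*

There is a simple way to see why this must be so. By Cauchy–Schwarz, the normalized geometric mean $s=\sqrt{qr}/\rho$ satisfies $R_n(s)\le\rho^n\sqrt{R_n(q)R_n(r)}$. If two different densities were both efficient, their geometric mean would eventually give an estimator with negative variance.

## 3. THRESHOLD CROSSING BY I.I.D. SUMS

### 3.1 The Problem and the Twisted Density

Let the $X_k$ be i.i.d. with density $p$, let $g$ be a real measurable function, and put

$$T_n=\frac1n\sum_{k=1}^n g(X_k),\qquad \Lambda(\alpha)=\log\int e^{\alpha g}p,\qquad I(t)=\sup_{\alpha\in\mathbf R}\{\alpha t-\Lambda(\alpha)\}.$$

The hypotheses of Sadowsky and Bucklew are:

(i) $\Lambda$ is finite in a neighborhood of $0$;

(ii) $\operatorname{var}[g(X)]>0$;

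(iii) $E_n=\{T_n\ge\gamma\}$ with $\gamma\ge E[g(X)]$, or $E_n=\{T_n\le\gamma\}$ with $\gamma\le E[g(X)]$;

(iv) $\gamma$ is interior to $\{t:I(t)<\infty\}$.

The candidates are all marginal densities $q$ with $q>0$ wherever $p>0$. Changing the signs of $g$ and $\gamma$ exchanges the two cases in (iii), so we treat the first. Set

$$y=g-\gamma,\qquad S_n=\sum_{k=1}^n y(X_k),\qquad M(\alpha)=\int e^{\alpha y}p=e^{\Lambda(\alpha)-\alpha\gamma},$$

so that $E_n=\{S_n\ge0\}$.

The variable $y(X)$ takes each sign with positive probability. Indeed, $y\le0$ almost surely would give $I(t)=\infty$ for all $t>\gamma$, contrary to (iv), and $y\ge0$ is excluded in the same way. Hence $P_n>0$, and $M(\alpha)\to\infty$ as $|\alpha|\to\infty$.

The function $M$ is lower semicontinuous by Fatou's lemma and strictly convex where finite. It therefore has a unique minimizer $\theta$. For $\alpha\le0$ we have $M(\alpha)\ge1+\alpha E[y(X)]\ge1=M(0)$, so $\theta\ge0$. Define

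$$m=M(\theta)=e^{-I(\gamma)},\qquad q_*=\frac{e^{\theta y}p}{m}=e^{\theta g-\Lambda(\theta)}p. \tag{5}$$

By convexity, any solution $\alpha_\gamma$ of $\Lambda'(\alpha)=\gamma$ equals $\theta$. Thus $q_*$ is the $\alpha_\gamma$-conjugate density of Sadowsky and Bucklew. Definition (5) also covers cases where (i)–(iv) hold but no solution exists, such as $p(x)\propto e^{-x}/(1+x^3)$ on $x>0$ with $g(x)=x$ and $\gamma>1$.

### 3.2 Efficiency of the Twisted Density

Under $q_*$ the likelihood ratio is $m^ne^{-\theta S_n}$, which is at most $m^n$ on $E_n$. The second moment of one run is therefore at most $m^nP_n$, and

$$1\le R_n(q_*)\le m^n/P_n .$$

So $q_*$ is efficient once we show that

$$\liminf_{n\to\infty}P_n^{1/n}\ge m. \tag{6}$$

Suppose first that $M$ is finite near $\theta$. Under $q_*$, the variable $y(X)$ then has mean $M'(\theta)/m=0$ and a finite positive variance. Writing $\mathcal P_*$ for probability under i.i.d. sampling from $q_*$, we have

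$$P_n\ \ge\ \mathcal P(0\le S_n\le\sqrt n)\ \ge\ m^n e^{-|\theta|\sqrt n}\,\mathcal P_*(0\le S_n\le\sqrt n). \tag{7}$$

By the central limit theorem the last probability has a positive limit. This gives (6).

If $\theta$ is an endpoint of $\{M<\infty\}$, we truncate. Choose $K_0$ so that $y$ takes both signs with positive probability on $\{|y|\le K_0\}$. For integers $K\ge K_0$, the function $M_K(\alpha)=\int_{|y|\le K}e^{\alpha y}p$ is finite everywhere and attains its minimum $m_K\le1$ at some $\theta_K$. The density

$$q_K=1_{\{|y|\le K\}}\,e^{\theta_Ky}p/m_K$$

gives $y$ mean zero and finite positive variance, and it satisfies $p\ge m_Ke^{-\theta_Ky}q_K$. Hence (7) holds with $m_K,\theta_K,q_K$ in place of $m,\theta,q_*$, and $\liminf_n P_n^{1/n}\ge m_K$.

The $\theta_K$ are bounded because $M_{K_0}(\theta_K)\le m_K\le1$. Along a subsequence on which $\theta_K\to\beta$, Fatou's lemma gives $\liminf m_K\ge M(\beta)\ge m$. This proves (6) in the remaining case.

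### 3.3 The Uniqueness Theorem

We now know that $q_*$ is efficient, and Theorem 1 says that no other candidate can be. More precisely, taking $r=q_*$ in (4) and using (2),

$$\liminf_{n\to\infty}\frac1n\log L_n(q)\ \ge\ -2\log\rho(q,q_*)>0\qquad\text{for } q\ne q_*. \tag{8}$$

This completes the proof for efficiency defined by the growth of $L_n$.

Sadowsky and Bucklew also express efficiency by the equation $I_q(\gamma)=2I(\gamma)$, where

$$I_q(\gamma)=-\log\inf_{\alpha\in\mathbf R}M_q(\alpha),\qquad M_q(\alpha)=\int e^{\alpha y}\frac{p^2}{q}.$$

(Their display (27) prints the exponential inside a square. The normalization here is the one used in their bound (26) and their Jensen calculation.) So as not to rely on their Theorem 2, we check this formulation directly. For any real $\alpha$,

$$e^{(\alpha+2\theta)y/4}\,p=(qq_*)^{1/4}\Big(e^{\alpha y}\frac{p^2}{q}\Big)^{1/4}(m^2q_*)^{1/4}.$$

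The left side has integral at least $m$, so the same Hölder inequality gives $m^4\le\rho(q,q_*)^2M_q(\alpha)\,m^2$. Consequently

$$I_q(\gamma)\le2I(\gamma)+2\log\rho(q,q_*). \tag{9}$$

Thus $I_q(\gamma)<2I(\gamma)$ when $q\ne q_*$. For $q=q_*$, the identity $M_{q_*}(2\theta)=m^2$ and (9) give $I_{q_*}(\gamma)=2I(\gamma)$. We have established the theorem in both formulations.

**Theorem 2** (Theorem 3 of Sadowsky and Bucklew 1989)**:** *Assume (i)–(iv). Among all i.i.d. simulation distributions whose marginal density $q$ is positive wherever $p$ is, the twisted density $q_*$ is asymptotically efficient and no other is. Likewise, $I_q(\gamma)=2I(\gamma)$ if and only if $q=q_*$.*

No integrability condition was placed on $q$. Its second moment and its relative entropy with respect to $q_*$ may both be infinite.

### 3.4 An Example

Sadowsky and Bucklew simulate the case $p(x)=\frac12e^{-|x+1|}$, $g(x)=\max(-1,\min(x,1))$ and $\gamma=0$. Here $e^{g(x)}p(x)=\frac12e^{-\max(|x|,1)}$ is even and $g$ is odd, so

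$$\theta=1,\qquad m=2/e,\qquad q_*(x)=\tfrac14e^{1-\max(|x|,1)}.$$

Their competitor is the translated density $\tilde q(x)=\frac12e^{-|x|}$, which also centers $T_n$ at the threshold. Direct integration gives

$$\rho(\tilde q,q_*)=\frac{2-e^{-1/2}}{\sqrt2}\approx0.9853 .$$

By (8), $L_n(\tilde q)$ grows with exponential rate at least $0.029$. The affinity detects the loss of efficiency but need not give its exact size. In this example $2I(0)-I_{\tilde q}(0)=\log\frac{2e-1}{4}\approx0.104$.

## 4. GENERALIZATIONS

Theorem 1 applies unchanged to vector statistics, nonconvex sets and dependent data. In those settings an efficient i.i.d. density need not exist. For instance, let $T_n$ be the average of $n$ independent standard Gaussian variables, and let $E_n=\{|T_n|\ge\gamma\}$ with $\gamma>0$. By (1), the relative second moment for either tail is at most four times that for $E_n$. A density efficient for $E_n$ would therefore be efficient for both tails, and by Theorem 2 it would be both $N(\gamma,1)$ and $N(-\gamma,1)$. See Glasserman and Wang (1997) for related failures of exponential twisting.

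Inequality (3) also gives uniqueness for Markov simulation on a finite set of $d$ states, for any events with $P_n>0$. Let $u$ and $v$ be admissible Markov laws with different irreducible transition matrices $Q$ and $Q'$, and put $A(i,j)=\sqrt{Q(i,j)Q'(i,j)}$. Each row sum of $A$ is at most $1$, and it is less than $1$ at every state where the rows of $Q$ and $Q'$ differ.

From any state, a shortest $Q$-path to the set of such states has fewer than $d$ steps, and $A$ agrees with $Q$ along it. Hence every row sum of $A^d$ is at most some $c<1$. Whatever the initial distributions, it follows that

$$\int\sqrt{uv}\le c^{\lfloor (n-1)/d\rfloor}.$$

By (3), at most one irreducible transition matrix is efficient. Whether one exists depends on the event. For threshold crossings by Markov chains, see Bucklew, Ney and Sadowsky (1990).

## REFERENCES

Asmussen, S. and Glynn, P. W. (2007). *Stochastic Simulation: Algorithms and Analysis*. Springer, New York.

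Asmussen, S. and Rubinstein, R. Y. (1995). Steady state rare events simulation in queueing models and its complexity properties. In *Advances in Queueing* (J. H. Dshalalow, ed.). CRC Press, Boca Raton.

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics*, **31**, 1015–1027.

Balsubramani, A. (2026). An information identity reveals the geometry of deviation events. arXiv:2609.38159.

Bucklew, J. A., Ney, P. and Sadowsky, J. S. (1990). Monte Carlo simulation and large deviations theory for uniformly recurrent Markov chains. *Journal of Applied Probability*, **27**, 44–59.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Glasserman, P. and Wang, Y. (1997). Counterexamples in importance sampling for large deviations probabilities. *Annals of Applied Probability*, **7**, 731–746.

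Guyader, A. and Touchette, H. (2020). Efficient large deviation estimation based on importance sampling. arXiv:2003.05274.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, **49**, 214–224.

Sadowsky, J. S. (1996). On Monte Carlo estimation of large deviations probabilities. *Annals of Applied Probability*, **6**, 399–422.

Sadowsky, J. S. and Bucklew, J. A. (1989). Large deviations theory techniques in Monte Carlo simulation. In *Proceedings of the 1989 Winter Simulation Conference* (E. A. MacNair, K. J. Musselman and P. Heidelberger, eds.).

Siegmund, D. (1976). Importance sampling in the Monte Carlo study of sequential tests. *Annals of Statistics*, **4**, 673–684.

van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, **60**, 3797–3820.
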